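# Adaptive Estimation of the Mode of a Gaussian Mixture in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to locate the mode of a nonparametric Gaussian location mixture in an arbitrary dimension $d$. The components have identity covariance, and the highest peak is assumed to be nondegenerate and well separated. For mixing distributions on a ball of fixed radius, accuracy $\epsilon$ requires
$$\epsilon^{-2}\binom{k+d/2+1}{k}^{1+o(1)},\qquad k\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},$$
observations as $\epsilon\to0$, uniformly in $d$. Thus no sample size polynomial in $d$ gives uniform consistency, even under strong log-concavity, although the density itself can be estimated consistently in $L_1$ when $n/d\to\infty$. The formula extends to a scale of light-tailed mixing distributions. It is attained on the whole scale by the maximizer of a kernel estimator whose order is chosen from the data. For radii below one we also find the limit of the minimax risk when $n$ lies between consecutive powers of $d$.

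**Mathematics Subject Classifications:** 62G05, 62G20, 62C20

**Key Words:** Adaptive estimation, Curse of dimensionality, Gaussian mixture, Laguerre polynomials, Minimax risk.

## 1 Introduction

Since Parzen (1962), the standard way to estimate a mode has been to maximize a kernel estimator. For densities on $\mathbf R^d$ with $\beta$ derivatives and a nondegenerate peak, the minimax rate is $n^{-(\beta-1)/(2\beta+d)}$; see Hasminskii (1979), Tsybakov (1990) and Donoho and Liu (1991). Building on Lepski (1992), Klemelä (2005) selected the smoothing parameter without knowledge of $\beta$, at the price of a logarithmic factor. For later work under weaker local conditions, see Dasgupta and Kpotufe (2014) and Arias-Castro, Qiao and Zheng (2022). All these results keep $d$ fixed.

The rate suggests that enough smoothness compensates for any dimension, and Klemelä (2005) lets the range of $\beta$ increase with $n$. However, the constants depend on both $\beta$ and $d$, because the norm of a kernel must grow with its order (Remark 2). There is also a geometric obstacle. A sample from a nearly Gaussian density lies at a distance of about $\sqrt d$ from the mode, so a neighborhood of the mode contains no data unless $n$ is exponentially large. It is therefore unclear what smoothness is worth when $d$ is large.

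We answer this question for Gaussian location mixtures with identity covariance and a light-tailed mixing distribution. These densities are infinitely smooth, their definition does not involve the dimension, and they include the skew density simulated by Klemelä (2005). Under a separation condition on the peak, our first theorem gives the necessary sample size for all dimensions at once. For fixed accuracy it is polynomial in $d$, but the degree of the polynomial grows without bound as the accuracy improves. The second theorem shows that one estimator attains this sample size without knowing the parameters of the class. The third identifies the limiting risk for polynomial sample sizes in a log-concave subclass. The fourth shows how the exponential cost returns as the support of the mixing distribution grows.

Work on Gaussian mixtures has mostly concerned global losses. For fixed $d$, see Saha and Guntuboyina (2020) and Kim and Guntuboyina (2022). For large $d$ and boundedly many components, see Doss, Wu, Yang and Zhou (2023). The preprints arXiv:2612.20249 and arXiv:2612.27425 study estimation of the score, and the latter shows that this can be much harder than learning the distribution. A loss averaged over the region where the data fall does not control the mode. In our classes the density needs only $n\gg d$ observations, while the mode needs more than any power of $d$.

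We select the order of the kernel, rather than its bandwidth, by the method of Lepski (1990). For adaptation over infinitely smooth classes in the white noise model, see Lepski and Levit (1998). Our kernels are related to those of Wand and Schucany (1990), but in high dimension they are polynomials, which extrapolate from the data to the mode. The lower bounds use the duality between polynomial approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

We write $D^i$ for the $i$th derivative, and $\|\cdot\|$ for the Euclidean, operator or total variation norm. The closed ball of radius $r$ about the origin is $B_r$, the first unit vector is $e_1$, the point mass at $x$ is $\delta_x$, and the standard Gaussian density is $\phi$. Throughout, $a=d/2$, $b=a+1$ and $(a)_j=a(a+1)\cdots(a+j-1)$. The Laguerre polynomials are denoted by $L_k^\alpha$.

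Section 2 contains the results, Section 3 works out some special cases, and Section 4 contains the proofs.

## 2 Results

Let $X_1,\dots,X_n$ be i.i.d. with density $f=\mu*\phi$, where $\mu$ is an unknown probability measure on $\mathbf R^d$. It is convenient to use the normalized density
$$F(x)=(2\pi)^{d/2}f(x)=\int e^{-\|x-\theta\|^2/2}\,d\mu(\theta). \tag{1}$$
Fix $0<s\le1$, $R>0$ and $0<\kappa\le1/10$. Let $\mathcal F_s$ be the class of mixtures satisfying the following assumption.

**Assumption 1**

1. *For all integers $j\ge1$, $\int\|\theta\|^{2j}d\mu(\theta)\le R^{2j}(j!)^{1-s}$.*
2. *There is a point $x_f$ such that $F(x_f)-F(x)\ge\kappa\min\{1,\|x-x_f\|^2\}$ for all $x$.*

The index $s$ will play the role of smoothness. For $s=1$ the first condition says that $\mu(B_R)=1$. The second condition allows lower local modes.

Let $\mathcal G_R$ be the class of all mixtures with $\mu(B_R)=1$. Since $I+D^2\log f(x)$ is the covariance of $\theta$ given $X_1=x$, every $f\in\mathcal G_R$ satisfies
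$$-I\preceq D^2\log f\preceq-(1-R^2)I. \tag{2}$$
For $R<1$ these densities are strongly log-concave. As $\max F\ge F(0)\ge e^{-R^2/2}$, we then have $\mathcal G_R\subset\mathcal F_1$ with $\kappa=(1-R^2)/10$.

**Definition 1** *The sample complexity $N(\epsilon,\mathcal F)$ is the smallest $n$ for which some estimator $x_n$ satisfies $\sup_{f\in\mathcal F}P_f(\|x_n-x_f\|>\epsilon)\le1/4$.*

Put
$$V(k)=\binom{k+d/2+1}{k}=\prod_{j=1}^k\Big(1+\frac bj\Big),\qquad k_\epsilon=\Big\lceil\frac{\log(1/\epsilon)}{s\log\log(1/\epsilon)}\Big\rceil. \tag{3}$$

**Theorem 1** *Let $s,R,\kappa$ be fixed and let $\epsilon\to0$.*

1. *Uniformly in $d\ge1$,*
$$N(\epsilon,\mathcal F_s)=\epsilon^{-2}\,V(k_\epsilon)^{1+o(1)}.$$
2. *For fixed $d$, $N(\epsilon,\mathcal F_s)\asymp\epsilon^{-2}k_\epsilon^{(d+2)/2}$.*

*Both statements also hold, with $s=1$, for $\mathcal G_R$ when $0<R<1$.*

Theorem 1 is proved in Section 4.3.

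**Remark 1.** The lower bound applies to every class containing some $\mathcal G_R$. In particular, it applies to the real analytic log-concave densities whose condition number in (2) is at most any given constant above one. The cause is visible in (1): a component at $\theta$ contributes to the peak with a weight like $e^{-\|\theta\|^2/2}$. The data reveal $\|\theta\|^2$ only through noise of size $\sqrt d$, so its $k$th moment costs about $d^k$ observations.

We now define the estimator. For an integer $k\ge3$, let $\lambda=1/16$ if $d\le k/\log k$, and $\lambda=0$ otherwise. Define
$$K_k(u)=(1-\lambda)^{-a}e^{-\lambda v}L_k^a(v),\quad v=\frac{\|u\|^2}{2(1-\lambda)},\qquad F_{k,n}(x)=\frac1n\sum_{i=1}^nK_k(x-X_i). \tag{4}$$
Let $\hat x_k$ be a measurable maximizer of $F_{k,n}$ over $B_{\log k}$. We use the grids
$$S=\{\lceil e^{\sqrt j}\rceil:j\ge1\},\qquad S_n=\{k\in S:V(k)(\log k)^k\le n\},$$
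and the increasing thresholds
$$\eta(k)=n^{-1/2}\prod_{j=1}^k\Big(1+\frac bj\Big)^{1/2+\vartheta_j},\qquad\vartheta_j=(\log\log(j+2))^{-1/2}. \tag{5}$$
The selected order is
$$\hat k=\min\{k\in S_n:\|\hat x_k-\hat x_{k'}\|\le4\eta(k')\text{ for all }k'\in S_n,\ k'>k\}.$$
We set $x_n^*=\hat x_{\hat k}$, or $x_n^*=0$ if $S_n$ is empty. This estimator does not depend on $s$, $R$, $\kappa$ or $\epsilon$.

**Theorem 2** *For all fixed $s,R,\kappa$ and $\gamma>0$,*
$$\lim_{\epsilon\to0}\ \sup_{d\ge1}\ \sup_{n\ge\epsilon^{-2}V(k_\epsilon)^{1+\gamma}}\ \sup_{f\in\mathcal F_s}P_f(\|x_n^*-x_f\|>\epsilon)=0.$$

Theorem 2 is proved in Section 4.2. It shows that adaptation costs at most a factor $V(k_\epsilon)^{o(1)}$ in the sample size. We do not decide whether an unbounded factor is necessary.

**Remark 2.** Condition 1 of Klemelä (2005) asks for kernels of all orders whose support diameters and gradient $L_2$ norms are uniformly bounded. These bounds can hold only over a bounded range of orders. Otherwise $|p'(0)|$ would be at most a constant times the supremum of $|p|$ over an interval of bounded length, for polynomials $p$ of arbitrarily high degree. Chebyshev polynomials show that this is false. In the present model the growth of the variance with the order is described by $V(k)$.

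For polynomial sample sizes we can find the risk exactly. Let $R<1$, and let $\mathcal N_m$ be the set of probability distributions on $\{(u,t)\in\mathbf R^m\times[0,\infty):\|u\|^2+2t\le R^2\}$. For $\nu\in\mathcal N_m$ put
$$F_\nu(x)=\int e^{-\|x-u\|^2/2-t}\,d\nu(u,t),\qquad x\in\mathbf R^m.$$
This function satisfies (2) and has a unique maximizer $x_\nu\in B_R$. Write $\nu'\sim_k\nu$ if $\int g(u)t^j\,d(\nu'-\nu)=0$ for $0\le j\le k$ and all polynomials $g$, hence for all continuous $g$. Define
$$\psi_k=\sup_{m\ge1}\ \sup_{\nu\in\mathcal N_m}\ \inf_{x\in\mathbf R^m}\ \sup_{\nu'\sim_k\nu}\|x_{\nu'}-x\|. \tag{6}$$

**Theorem 3** *Fix $0<R<1$ and an integer $k\ge1$. If $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then*
$$\inf_{x_n}\sup_{f\in\mathcal G_R}E_f\|x_n-x_f\|\longrightarrow\psi_k.$$
*Moreover, $\psi_k\asymp(R^2/8)^{k+1}/(k+1)!$, with constants depending only on $R$.*

For large $R$, a density in $\mathcal G_R$ can have several global modes, so we ask only for a point of high density. Let $N^*(d,R)$ be the smallest $n$ for which some estimator satisfies $P_f(f(x_n)\ge\frac12\max f)\ge3/4$ for all $f\in\mathcal G_R$.

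**Theorem 4** *There are absolute constants $c,C,R_0>0$ such that, for $R_0\le R\le\sqrt d$,*
$$(2d/R^2)^{cR^2}\le N^*(d,R)\le(2d/R^2)^{CR^2}.$$

Theorems 3 and 4 are proved in Sections 4.4 and 4.5. For comparison we record a bound for the density. It follows from the standard approximation by finite mixtures (compare Li and Barron 2000), and we claim no novelty for it.

**Proposition 5** *For $n\ge2d$ there is an estimator $\hat f$ with*
$$\sup_{f\in\mathcal F_s}E_f\int|\hat f-f|\le C\big((d/n)\log(n/d)\big)^{1/4},$$
*where $C$ depends only on $s$ and $R$.*

## 3 Examples

The following consequences of Theorems 1 and 2 concern convergence in probability, uniformly over $\mathcal F_s$, as $n\to\infty$. They use Lemma 6 below.

**Fixed dimension.** The minimax rate is
$$n^{-1/2}(\log n/\log\log n)^{(d+2)/4}.$$

**Polylogarithmic dimension.** Let $d=(\log n)^{1+D+o(1)}$ with $D\ge0$. For $\epsilon=n^{-r}$ we have $k_\epsilon\sim r\log n/(s\log\log n)$, so $V(k_\epsilon)=n^{rD/s+o(1)}$. The minimax rate is therefore
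$$n^{-s/(2s+D)+o(1)},$$
and $x_n^*$ attains it for all $s$ simultaneously. This has the form of a classical nonparametric rate, with the dimension replaced by $\log d/\log\log n-1$.

**Consistency.** Let $d=d_n\ge2$. Since $(1+b)^{\log k}\le V(k)\le(1+b)^k$, the mode can be estimated consistently if and only if
$$\log n/\log d\longrightarrow\infty.$$
By Proposition 5, the condition $n/d\to\infty$ suffices for the density.

## 4 Proofs of the results

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s,R,\kappa$, and they may change from line to line. Terms $o(1)$, and the phrases "for large $k$" and "for small $\epsilon$", are uniform in $d$, $n$ and $f$.

### 4.1 Preliminary Lemmas

We use these facts about Laguerre polynomials (Szegő 1975, Section 5.1; Olver et al. 2010, formula 18.14.8). For $\alpha>-1$ the polynomials $L_j^\alpha$ are orthogonal under the gamma distribution $\Gamma_{\alpha+1}$ of shape $\alpha+1$, with squared norms $L_j^\alpha(0)=\binom{j+\alpha}{j}$. Furthermore,
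$$G_z(y):=(1-z)^{-a}e^{-zy/(1-z)}=\sum_{j\ge0}L_j^{a-1}(y)z^j,\qquad|z|<1, \tag{7}$$
$$\sum_{j=0}^kL_j^\alpha=L_k^{\alpha+1},\qquad(L_k^\alpha)'=-L_{k-1}^{\alpha+1},\qquad(e^{-y}L_k^\alpha)'=-e^{-y}L_k^{\alpha+1}, \tag{8}$$
$$|L_k^\alpha(y)|\le e^{y/2}L_k^\alpha(0),\qquad\alpha,y\ge0. \tag{9}$$

Let $X\sim N(\theta,I)$, $Y=\|X\|^2/2$ and $t=\|\theta\|^2/2$. Gaussian integration gives, for $\operatorname{Re}q>-1$ and $|z|<1$,
$$Ee^{-qY}=(1+q)^{-a}e^{-qt/(1+q)},\qquad EG_z(Y)=e^{-zt}. \tag{10}$$
With $v=y/(1-\lambda)$ we have $G_{\lambda+(1-\lambda)w}(y)=(1-\lambda)^{-a}e^{-\lambda v}G_w(v)$. Hence, by (7) and (8), for $0<\rho<1$,
$$K_k(u)=\frac1{2\pi\mathrm i}\oint_{|w|=\rho}\frac{G_{\lambda+(1-\lambda)w}(\|u\|^2/2)}{(1-w)w^{k+1}}\,dw. \tag{11}$$

Every function (1) satisfies $\|D^iF\|\le1$ for $i\le2$, and $\|D^3F\|\le2$. For $f\in\mathcal F_s$ and $q>0$,
$$\|x_f\|\le Re^{R^2/2},\qquad\int e^{q\|\theta\|^2}d\mu\le2\exp\{(2qR^2)^{1/s}\}. \tag{12}$$
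The first bound follows from $x_fF(x_f)=\int\theta e^{-\|x_f-\theta\|^2/2}d\mu$ and $F(x_f)\ge e^{-R^2/2}$. The second follows from Assumption 1.1 and the identity $x^j/(j!)^s=2^{-j}((2x)^{j/s}/j!)^s$.

**Lemma 6** *For $k\le k'$ we have $V(k)\le V(k')\le V(k)^{k'/k}$. Also,*
$$\max\Big\{\log(1+b)\log k,\ k\log\Big(1+\frac bk\Big),\ b\log\frac k{b+1}\Big\}\le\log V(k)\le k+k\log\Big(1+\frac bk\Big).$$

*Proof.* The terms of $\log V(k)=\sum_{j\le k}\log(1+b/j)$ are positive and decreasing. The $j$th term is at least each of $j^{-1}\log(1+b)$, $\log(1+b/k)$ and $b/(j+b)$. Finally, $V(k)\le(k+b)^k/k!$. These arguments apply to every real $b>0$. □

We first bound the bias.

**Lemma 7** *For every $\mu$,*
$$|E_fF_{k,n}(x)-F(x)|\le\int\frac{(\|x-\theta\|^2/2)^{k+1}}{(k+1)!}\,d\mu(\theta). \tag{13}$$
*For $f\in\mathcal F_s$ and $i\le2$, as $k\to\infty$,*
$$\sup_{B_{\log k}}\|D^i(E_fF_{k,n}-F)\|\le k^{-sk(1+o(1))}.$$

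*Proof.* By (10) and (11), $F(x)-E_fF_{k,n}(x)=\int r_k(\|x-\theta\|^2/2)\,d\mu$, where
$$r_k(t)=e^{-\lambda t}\Big(e^{-(1-\lambda)t}-\sum_{j=0}^k\frac{(-(1-\lambda)t)^j}{j!}\Big).$$
Taylor's formula gives $|r_k(t)|\le t^{k+1}/(k+1)!$, and hence (13).

With $\lambda$ held fixed, $r_k'=-\lambda r_k-(1-\lambda)r_{k-1}$. So the $x$-derivatives of the integrand, up to order two, have norm at most $2(1+t)^{k+2}/(k-1)!$, where $t=\|x-\theta\|^2/2\le\log^2k+\|\theta\|^2$. The integral of this bound is at most
$$C^k\big[(\log k)^{2k+4}+((k+2)!)^{1-s}\big]/(k-1)!=k^{-sk(1+o(1))}.\qquad\square$$

Let $Z_k=F_{k,n}-E_fF_{k,n}$. The next lemma controls $Z_k$ on a ball without a covering argument.

**Lemma 8** *There is an absolute constant $C$ such that, for every $\mu$, $k\ge3$, $r>0$ and $i\le2$,*
$$E_f\sup_{B_r}\|D^iZ_k\|^2\le C^ke^{2(r+1)^2}\,\frac{(1+a/k)^k}n\int e^{\|\theta\|^2/2}d\mu.$$

*Proof.* Let $|z|\le1/6$, and put $\zeta=z/(1-z)$ and $Y=\|X_1\|^2/2$. Then $|\zeta|\le6|z|/5\le1/5$. The number $q=2\operatorname{Re}\zeta-2|\zeta|^2$ satisfies $q\ge-1/2$ and $|1-z|^{-2}=1+q+3|\zeta|^2$. By (10),
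$$E_f|G_z(Y)|^2e^{2|\zeta|^2Y}=|1-z|^{-2a}E_fe^{-qY}\le e^{6a|\zeta|^2}\int e^{\|\theta\|^2/2}d\mu. \tag{14}$$
For $x\in\mathbf C^d$, with a sum over multi-indices,
$$G_z\big((X_1-x)^T(X_1-x)/2\big)=e^{-\zeta x^Tx/2}\sum_\alpha\frac{x^\alpha}{\alpha!}(\zeta X_1)^\alpha G_z(Y).$$
Let $H_z(x)$ and $U_\alpha$ be the centered sample means of the left side and of $(\zeta X_1)^\alpha G_z(Y)$, respectively. By the Cauchy–Schwarz inequality,
$$|H_z(x)|^2\le e^{2\|x\|^2}\sum_\alpha\frac{|U_\alpha|^2}{\alpha!},\qquad E_f\sum_\alpha\frac{|U_\alpha|^2}{\alpha!}\le\frac1nE_f|G_z(Y)|^2e^{2|\zeta|^2Y}.$$

Now use (11) with $\rho=\frac1{12}(1+a/k)^{-1/2}$. The definition of $\lambda$ gives $\lambda\le\rho$. On the contour we therefore have $|z|\le2\rho\le1/6$ and $6a|\zeta|^2\le k$. Minkowski's inequality and (14) give the asserted bound for the supremum of the entire extension of $Z_k$ over the complex ball of radius $r+1$. Cauchy's estimates along complex lines give it for the derivatives on $B_r$. □

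At the mode we need to remove the factor $C^k$.

**Lemma 9** *For $f\in\mathcal F_s$ and large $k$,*
$$nE_f\|DZ_k(x_f)\|^2\le V(k)^{1+C/\log\log k}.$$
*If $d\le k/\log k$, the left side is also at most $C^dV(k)$.*

*Proof.* By (8), $DK_k(u)=-u(1-\lambda)^{-b}e^{-\lambda v}P(v)$, where $P=\lambda L_k^a+\sum_{j<k}L_j^a$. A change of variables and orthogonality give
$$\int\|DK_k(u)\|^2e^{\lambda\|u\|^2/2}\phi(u)\,du=\frac d{(1-\lambda)^b}\int P(v)^2e^{-\lambda^2v}\,d\Gamma_b(v)\le\frac{d\,V(k)}{(1-\lambda)^b}. \tag{15}$$
The vector $X_1-x_f$ has density $\ell\phi$, where
$$\ell(u)=\int e^{\langle\theta-x_f,u\rangle-T}d\mu,\qquad T=\|\theta-x_f\|^2/2.$$
It suffices to bound $J=\int\|DK_k\|^2\ell\phi$.

Suppose that $d\le k/\log k$, so that $\lambda=1/16$. Then $\ell(u)\le e^{\lambda\|u\|^2/2}\int e^{T/\lambda}d\mu$, and (12) and (15) give $J\le C^dV(k)$. By Lemma 6, $\log V(k)\ge b\log\log k$ for large $k$. This proves both claims in this case.

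Suppose that $d>k/\log k$. The components $p$ of $DK_k$ are now polynomials of degree less than $2k$. Put $\xi=1/\log k$, and take $L_q$ norms with respect to $\phi$. Gaussian hypercontractivity (Janson 1997, Chapter 5) gives $\|p\|_{2+\xi}^2\le(1+\xi)^{2k}\|p\|_2^2$. Minkowski's inequality gives $\|\ell\|_{1+2/\xi}\le\int e^{2T/\xi}d\mu$. By Hölder's inequality, (12) and (15),
$$J\le d\,V(k)\exp\{2k/\log k+C(\log k)^{1/s}\}.$$
Since $V(k)$ increases with $b$, and $b\ge k/(2\log k)$, Lemma 6 gives $\log V(k)\ge k\log\log k/(2\log k)$ for large $k$. It also gives $\log d\le2\log(1+b)\le2\log V(k)/\log k$. The lemma follows. □

As in Lemma 4 of Klemelä (2005), we reduce the error of the maximizer to that of the gradient at one point.

**Lemma 10** *Fix $0<s'<s$. For $f\in\mathcal F_s$ and large $k$, with probability at least $1-C^kV(k)/n$,*
$$\|\hat x_k-x_f\|\le k^{-s'k}+(2/\kappa)\|DZ_k(x_f)\|.$$

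*Proof.* By (12), $x_f\in B_{\log k}$. By Lemmas 6–8, with the stated probability, both $|F_{k,n}-F|$ and $\|D^2F_{k,n}-D^2F\|$ are at most $\kappa^3/40$ on this ball. Then $F(x_f)-F(\hat x_k)\le\kappa^3/20$, so Assumption 1.2 gives $\|\hat x_k-x_f\|\le\kappa/4$.

The same assumption implies $D^2F(x_f)\preceq-2\kappa I$. As $\|D^3F\|\le2$, we have $D^2F_{k,n}\preceq-\kappa I$ between $x_f$ and $\hat x_k$. Thus
$$0\le F_{k,n}(\hat x_k)-F_{k,n}(x_f)\le\|DF_{k,n}(x_f)\|\,\|\hat x_k-x_f\|-\frac\kappa2\|\hat x_k-x_f\|^2.$$
Since $DF(x_f)=0$, Lemma 7 completes the proof. □

The last two lemmas are for the lower bounds. Let $\pi$ be a finite signed measure with compact support in $[0,\infty)$, and let $m_j=\int t^jd\pi$. Let $\bar\pi$ be the mixture, with respect to $\pi$, of the uniform distributions on the centered spheres of radius $\sqrt{2t}$.

**Lemma 11** *With $y=\|x\|^2/2$,*
$$\frac{(\bar\pi*\phi)(x)}{\phi(x)}=\int e^{-t}\sum_{j\ge0}\frac{(ty)^j}{j!(a)_j}\,d\pi(t)=\sum_{j\ge0}\frac{(-1)^jm_j}{(a)_j}L_j^{a-1}(y), \tag{16}$$
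$$\int\frac{(\bar\pi*\phi)^2}\phi=\sum_{j\ge0}\frac{m_j^2}{j!(a)_j}. \tag{17}$$

*Proof.* The average of $e^{\langle\theta,x\rangle}$ over the sphere $\|\theta\|^2=2t$ is $\sum_j(ty)^j/(j!(a)_j)$. This gives the first equality in (16). The second is the generating function (5.1.16) of Szegő (1975). For (17), apply the same average to $\int\phi(\cdot-\theta)\phi(\cdot-\theta')/\phi=e^{\langle\theta,\theta'\rangle}$. □

**Lemma 12** *Let $\tau>0$ and let $M\ge0$ be an integer.*

1. *Any real numbers $m_0,\dots,m_M$ are the moments of a signed measure $\pi$ on $[0,\tau]$ with $\|\pi\|\le6^M\sum_j|m_j|\tau^{-j}$.*
2. *There is a signed measure $\sigma$ on $[\tau/2,\tau]$ with $\|\sigma\|\le6^M$ and $\int p\,d\sigma=p(0)$ for all polynomials $p$ of degree at most $M$.*

*Proof.* Let $p$ have degree at most $M$ and be bounded by one on $[0,1]$. The complex unit disc lies in the ellipse $|z|+|z-1|\le3$, where Bernstein's inequality gives $|p|\le(3+\sqrt8)^M\le6^M$. Hence $p(-1)$ and all coefficients of $p$ are bounded by $6^M$ in absolute value. After affine changes of variable, the claims follow from the Hahn–Banach and Riesz theorems. □

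We use the two-point method in the following form. If
$$n\int(f_+-f_-)^2/f_-\le1/2, \tag{18}$$
then the probabilities of any event under the two sample distributions differ by at most $\frac12(e^{1/2}-1)^{1/2}<1/2$. So two disjoint events cannot have probability at least $3/4$ under $f_+$ and $f_-$, respectively.

### 4.2 Proof of Theorem 2

Let $k_*$ be the smallest element of $S$ with $k_*\ge(1+\gamma/2)k_\epsilon$. Then $k_*/k_\epsilon\to1+\gamma/2$. Choose $s'<s$ with $s'(1+\gamma/2)>s$, and put $\beta(k)=k^{-s'k}$. Since $k_\epsilon^{-sk_\epsilon}=\epsilon^{1+o(1)}$, we have $\beta(k_*)=o(\epsilon)$.

By the first lower bound of Lemma 6, any fixed number of terms of $\log V(k)$ contributes $o(\log V(k))$. As $\vartheta_j$ decreases to zero, (5) gives
$$V(k)^{1+2\vartheta_k}\le n\eta(k)^2\le V(k)^{1+o(1)}.$$
Hence $\eta(k_*)^2\le\epsilon^2V(k_\epsilon)^{-\gamma/2+o(1)}=o(\epsilon^2)$. Also $k_*\in S_n$ for small $\epsilon$, because $V(k_*)\le V(k_\epsilon)^{1+\gamma}$ and $(\log k_*)^{k_*}=\epsilon^{-o(1)}$.

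Let $\mathcal A$ be the event that
$$\|\hat x_k-x_f\|\le\beta(k)+\eta(k)\quad\text{for all }k\in S_n,\ k\ge k_*.$$
By Lemmas 9 and 10, Chebyshev's inequality and $V(k)\ge\sqrt k$,
$$P_f(\mathcal A^c)\le\sum_{k\in S,\,k\ge k_*}\big[(C/\log k)^k+Ck^{-\vartheta_k/2}\big].$$
For $k=\lceil e^{\sqrt j}\rceil$ the summand is at most $C\exp(-c\sqrt{j/\log j})$. Thus the sum tends to zero.

Let $m$ be the smallest $k\in S_n$ with $k\ge k_*$ such that $\beta(k)\le\eta(k')$ for all $k'\in S_n$ with $k'>k$. The largest element of $S_n$ qualifies, so $m$ exists. If $m>k_*$, the condition fails at the preceding grid point, which gives $\eta(m)<\beta(k_*)$. In either case $\beta(m)+\eta(m)=o(\epsilon)$.

On $\mathcal A$, for $k'\in S_n$ with $k'>m$,
$$\|\hat x_m-\hat x_{k'}\|\le\beta(m)+\eta(m)+\beta(k')+\eta(k')\le4\eta(k').$$
Therefore $\hat k\le m$, and
$$\|x_n^*-x_f\|\le\|\hat x_{\hat k}-\hat x_m\|+\|\hat x_m-x_f\|\le5\eta(m)+\beta(m)=o(\epsilon).\qquad\square$$

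### 4.3 Proof of Theorem 1

The upper bound in part 1 follows from Theorem 2. For part 2, use $\hat x_k$ with $k=2k_\epsilon$ and $n=\lceil C'V(k)/\epsilon^2\rceil$, where $C'$ is large and may depend on $d$. Apply Lemma 10 with $s'=3s/4$ and the second claim of Lemma 9. Here $k^{-s'k}=o(\epsilon)$, $C^k\epsilon^2\to0$ and $V(k)\asymp k^{(d+2)/2}$.

For the lower bounds, fix $0<\gamma<1/3$ and put $k=\lfloor(1-\gamma)k_\epsilon\rfloor$. We show that, for small $\epsilon$,
$$N(\epsilon,\mathcal F_s)\ge cV(k)/\epsilon^2. \tag{19}$$
Since $\gamma$ is arbitrary, both lower bounds then follow from Lemma 6. When $s=1$ the densities below belong to $\mathcal G_R$, which gives the last assertion of the theorem.

**Difficult subproblem.** Let $c_0=\min\{R/4,1/400\}$ and $A=10/c_0$. Put
$$V=V(k),\qquad W=\binom{k+a}k,\qquad h^2=\frac WV=\frac{a+1}{k+a+1},\qquad\tau=\frac{R^2k^{1-s}}2,\qquad\omega=\frac{A\epsilon}{hV}.$$
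By Lemma 12 there is a signed measure $\pi$ on $[0,\tau]$ with moments
$$m_0=0,\qquad m_j=(-1)^j\omega(a)_j\ \ (1\le j\le k),\qquad m_j=0\ \ (k<j\le2k).$$
We have $\sum_{j\le k}(a)_j/j!=W$. For small $\epsilon$ we also have $k\ge\tau$, so $j!\tau^{-j}\le(k/\tau)^k$ for $j\le k$. Hence
$$\|\pi\|\le36^k\omega W(k/\tau)^k=Ah\epsilon(72k^s/R^2)^k=h\epsilon^{\gamma+o(1)}\le he^{-k}. \tag{20}$$
The positive and negative parts $\pi^\pm$ have the same mass $w=\|\pi\|/2$. Define
$$\mu_\pm=\frac{1-w}2(\delta_0+\delta_{2c_0he_1})+\overline{\pi^\pm},$$
with corresponding functions $f_\pm$ and $F_\pm$.

**Membership in the class.** By (20) and $k^j\le e^kj!$,
$$\int\|\theta\|^{2j}d\mu_\pm\le\tfrac14R^{2j}+\tfrac12e^{-k}R^{2j}k^{(1-s)j}\le R^{2j}(j!)^{1-s}.$$
Let $F_0(x)=e^{-\|x\|^2/2}$. For small $\epsilon$ we have $|F_\pm-F_0|\le c_0+w\le1/200$ and $\|D^2F_\pm-D^2F_0\|\le1/100$. Consequently $D^2F_\pm\preceq-I/2$ on $B_{1/2}$, and $F_\pm\le F_\pm(0)-1/10$ outside this ball. Thus $f_\pm\in\mathcal F_s$.

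Denote the modes by $x_\pm$. The two atoms are symmetric about $c_0he_1$, so $\|DF_\pm(c_0he_1)\|\le w$. Strong concavity and (20) give
$$\|x_\pm-c_0he_1\|\le2w\le c_0h/2. \tag{21}$$

**Separation of the modes.** We have $|m_j|\le h\tau^j$ for all $j$, and
$$\binom{j+a}j\frac1{(a)_j}=\frac{a+j}{a\,j!}\le\frac{2j+1}{j!}. \tag{22}$$
The unspecified moments are therefore controlled by
$$Q=\sum_{j>2k}\frac{(2j+1)\tau^j}{j!}\le(Ck^{-s})^{2k}=\epsilon^{2-2\gamma+o(1)}\le\epsilon.$$
By (16) and (8), $F_+(x)-F_-(x)=\Psi(\|x\|^2/2)$, where
$$-\Psi'(y)=\omega g(y)+e^{-y}\sum_{j>2k}\frac{(-1)^jm_j}{(a)_j}L_j^a(y),\qquad g(y)=e^{-y}\sum_{j=1}^kL_j^a(y).$$
By (9) and (22), the second term is at most $Q$ in absolute value. Also $g(0)=V-1$, and (8) and (9) give $|g'|\le\binom{k+a+2}k\le V/h^2$. Thus $g\ge V/2$ on $[0,2c_0^2h^2]$, and this interval contains $\|x_+\|^2/2$ by (21). Since $\|D^2F_-\|\le1$ and $DF_\pm(x_\pm)=0$,
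$$\|x_+-x_-\|\ge\|DF_-(x_+)\|=\|x_+\|\,|\Psi'(\|x_+\|^2/2)|\ge\frac{c_0h}2\Big(\frac{A\epsilon}{2h}-\epsilon\Big)>2\epsilon. \tag{23}$$

**Final step.** We have $f_-\ge\phi/4$, and $\binom{j+a}j\ge W$ for $j\ge k$. By (17) and (22),
$$\int\frac{(f_+-f_-)^2}{f_-}\le4\Big(\omega^2W+\frac{h^2Q^2}W\Big)\le\frac{4(A^2+1)\epsilon^2}V.$$
So (18) holds for $n\le V/(8(A^2+1)\epsilon^2)$. By (23), the events $\{\|x_n-x_\pm\|\le\epsilon\}$ are disjoint. This proves (19). □

### 4.4 Proof of Theorem 3

For fixed $m$ put $a'=(d-m)/2$. We may take all estimators to have values in $B_R$. On this ball $F\ge e^{-2}$ and $F_\nu\ge e^{-2}$.

**Lower bound.** For $\nu\in\mathcal N_m$, let $f_\nu\in\mathcal G_R$ be the mixture with $\theta=(u,\sqrt{2t}\,U)$. Here $(u,t)\sim\nu$, and $U$ is independent and uniform on the unit sphere of $\mathbf R^{d-m}$. By symmetry and uniqueness, the mode of $f_\nu$ is $(x_\nu,0)$.

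Let $\bar u=\int u\,d\nu$. Jensen's inequality gives $f_\nu\ge e^{-1/2}\phi(\cdot-(\bar u,0))$. Let $\nu'\sim_k\nu$ and $\Delta=\nu'-\nu$. The calculation used for (17) yields
$$\int\frac{(f_{\nu'}-f_\nu)^2}{f_\nu}\le e^{1/2}\sum_{j\ge0}\iint e^{\langle u-\bar u,u'-\bar u\rangle}\frac{(tt')^j}{j!(a')_j}\,d\Delta(u,t)\,d\Delta(u',t').$$
The terms with $j\le k$ vanish, so the right side is $O(d^{-k-1})=o(1/n)$, uniformly in $\nu'$. The total variation distance between the sample distributions therefore tends to zero.

Let $x$ consist of the first $m$ coordinates of $E_{f_\nu}x_n$. By Jensen's inequality, the risk at $f_{\nu'}$ is at least $\|x-x_{\nu'}\|-o(1)$. Taking suprema over $\nu'$, and then over $\nu$ and $m$, gives the lower bound $\psi_k$.

**Upper bound.** Fix $m$ and $\gamma>0$. We first reduce the dimension by principal components, as in Doss et al. (2023). Let $\Sigma=\int\theta\theta^Td\mu$, and let $\hat\Sigma+I$ be the empirical second moment matrix of the first half of the sample. The observations are uniformly sub-Gaussian, so $E_f\|\hat\Sigma-\Sigma\|\le C\sqrt{d/n}\to0$ (Vershynin 2018, Theorem 4.7.1).

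Let $H$ be the span of $m$ leading eigenvectors of $\hat\Sigma$, identified with $\mathbf R^m$. As $\operatorname{tr}\Sigma\le1$, with probability tending to one every unit vector $z\perp H$ satisfies
$$z^T\Sigma z\le1/(m+1)+2\|\hat\Sigma-\Sigma\|\le1/m.$$
Condition on such an $H$. Let $u$ be the projection of $\theta$ on $H$, let $t=\|\theta-u\|^2/2$, and let $\nu$ be the distribution of $(u,t)$. The restriction of $F$ to $H$ is $F_\nu$. Hence $DF(x_\nu)\perp H$, and $|\langle z,DF(x_\nu)\rangle|\le\int|\langle z,\theta\rangle|\,d\mu\le m^{-1/2}$ for unit $z\perp H$. By (2),
$$\|x_f-x_\nu\|\le\frac{e^2}{(1-R^2)\sqrt m}. \tag{24}$$

Let $M_J(\nu)$ be the vector of moments $\int u^\alpha t^jd\nu$ with $|\alpha|\le J$ and $j\le k$. Split an observation from the second half as $X=X'+X''$, with $X'\in H$ and $X''\perp H$. Given $\theta$, the two parts are independent. The Hermite polynomial $\mathrm{He}_\alpha(X')$ is unbiased for $u^\alpha$ and has bounded second moment. By (7) and (10), the statistic $(-1)^jj!L_j^{a'-1}(\|X''\|^2/2)$ is unbiased for $t^j$. Its second moment is $O(d^j)$, by (14) and Cauchy's formula on the circle of radius $d^{-1/2}/6$. Averaging the products gives, for fixed $J$, an estimator $\hat M$ of $M_J(\nu)$ with mean squared error $O(d^k/n)\to0$.

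We claim that there is a $J$ such that, for every $\nu_0\in\mathcal N_m$, the set
$$\{x_{\nu'}:\|M_J(\nu')-M_J(\nu_0)\|\le3/J\}$$
lies in a ball of radius $\psi_k+\gamma$. Otherwise choose a counterexample $\nu_J$ for each $J$. By weak compactness a subsequence converges to some $\nu_\infty$. By (6) there is an $x$ with $\|x_{\nu'}-x\|\le\psi_k+\gamma/2$ for all $\nu'\sim_k\nu_\infty$. For each $J$ there is a $\nu_J'$ with $\|M_J(\nu_J')-M_J(\nu_J)\|\le3/J$ and $\|x_{\nu_J'}-x\|>\psi_k+\gamma$. A further subsequence converges to some $\nu'\sim_k\nu_\infty$. This is a contradiction, because the unique maximizer $x_\nu$ is weakly continuous in $\nu$.

Take a finite subset of $\mathcal N_m$ whose moment vectors form a $1/J$-net of $M_J(\mathcal N_m)$. Select its element $\nu_0$ whose moment vector is nearest to $\hat M$. Return the center of the corresponding ball, projected on $B_R$. If $\|\hat M-M_J(\nu)\|\le1/J$, then $\|M_J(\nu)-M_J(\nu_0)\|\le3/J$, so the estimate is within $\psi_k+\gamma$ of $x_\nu$. The loss is bounded, so by (24) the maximal risk is at most $\psi_k+\gamma+Cm^{-1/2}+o(1)$. Let $\gamma\to0$ and $m\to\infty$.

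**Size of the limit.** Let $\mathcal E_k$ be the error of best uniform approximation of $e^{-t}$ on $[0,R^2/2]$ by polynomials of degree $k$. Bernstein's formula (see Meinardus 1967) gives
$$\mathcal E_k=2e^{-\xi}(R^2/8)^{k+1}/(k+1)!\quad\text{for some }\xi\in[0,R^2/2].$$
If $\nu'\sim_k\nu$, subtracting the best polynomial from $e^{-t}$ shows that $\|DF_{\nu'}-DF_\nu\|\le2\mathcal E_k$. By (2), $\psi_k\le2e^2\mathcal E_k/(1-R^2)$.

Conversely, by the Hahn–Banach theorem there are probability measures $\pi,\pi'$ on $[0,R^2/2]$ with the same first $k$ moments and $\int e^{-t}d(\pi-\pi')=2\mathcal E_k$. Take $m=1$ and $\nu=\frac12\delta_{(R,0)}+\frac12\delta_0\otimes\pi$. Define $\nu'$ likewise, so that $\nu'\sim_k\nu$. The point $x=x_\nu$ lies in $[R/2,R]$ and solves
$$\int e^{-t}d\pi=(R/x-1)e^{Rx-R^2/2}.$$
The right side is Lipschitz on this interval, so $2\psi_k\ge|x_\nu-x_{\nu'}|\ge c\,\mathcal E_k$. □

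### 4.5 Proof of Theorem 4

In this proof all constants are absolute.

**Upper bound.** Let $k=\lceil20R^2\rceil$, and maximize $F_{k,n}$ over $B_R$, which contains the maximizers of $F$. By (13), the bias on this ball is at most $(2R^2)^{k+1}/(k+1)!\le e^{-20R^2}$. By Lemma 8, if $n\ge(2d/R^2)^{CR^2}$, then with probability at least $3/4$,
$$\sup_{B_R}|F_{k,n}-F|\le\tfrac14e^{-R^2/2}\le\tfrac14\max F.$$
On this event the maximizer has density at least $\frac12\max f$.

**Lower bound.** As $N^*$ is nondecreasing in $R$, we may replace $R$ by a small constant multiple. So assume that $R$ is large and $R^2/d$ is small. Put $\tau=R^2/8$, $k=\lfloor\tau/8\rfloor$ and $z=(R/2)e_1$.

Take $\sigma$ from Lemma 12 with $M=k$, and let $p=1/\|\sigma^+\|\ge6^{-k}\ge e^{-\tau/4}$. Then $\pi=p(\delta_0+\sigma^-)$ and $\pi'=p\sigma^+$ are probability measures with the same first $k$ moments. Define $f_\pm\in\mathcal G_R$ by
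$$\mu_\pm=\tfrac12\,\delta_{\pm z}*\bar\pi+\tfrac12\,\delta_{\mp z}*\bar\pi'.$$
By (16) and $\tau\le a$, a unit mass on a sphere with $t\in[\tau/2,\tau]$ contributes at most $e^{-y-t+ty/a}\le e^{-\tau/2}$ to (1). Thus $F_+(z)\ge p/2$, whereas for $x_1\le0$,
$$F_+(x)\le\tfrac p2e^{-\tau}+e^{-\tau/2}<p/4.$$
A successful estimate therefore has a positive first coordinate under $f_+$. By symmetry it has a negative one under $f_-$.

By (16), $f_-\ge\frac12e^{-\tau}\phi(\cdot\pm z)$ for both signs. So (17) gives
$$\int\frac{(f_+-f_-)^2}{f_-}\le2e^\tau\sum_{j>k}\frac{\tau^{2j}}{j!\,a^j}\le2e^\tau\sum_{j>k}\Big(\frac{8e\tau}a\Big)^j\le4\Big(\frac{2e^9R^2}d\Big)^{R^2/64}.$$
Hence (18) holds for $n\le(2d/R^2)^{cR^2}$. □

### 4.6 Proof of Proposition 5

Draw $\theta_1,\dots,\theta_m$ independently from $\mu$, and let $g=m^{-1}\sum_i\phi(\cdot-\theta_i)$. By (12),
$$E\Big(\int|g-f|\Big)^2\le E\int\frac{(g-f)^2}\phi\le\frac1m\int e^{\|\theta\|^2}d\mu\le\frac Cm.$$
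Moving each $\theta_i$ to the nearest point of an $m^{-1/2}$-net of $B_{\sqrt m}$ adds at most $m^{-1/2}+2R^2/m$ to the expected $L_1$ distance. Hence $\mathcal F_s$ has an $L_1$ cover of radius $Cm^{-1/2}$ with at most $(3m)^{md}$ elements. The minimum distance estimator over this cover (Devroye and Lugosi 2001, Chapter 7) has risk at most
$$C\big(m^{-1/2}+\sqrt{md\log(3m)/n}\big).$$
Take $m=\lceil(n/(d\log(n/d)))^{1/2}\rceil$. □
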